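# How many easy sequences can an online algorithm have?

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a loss sequence *$r$-easy* for an online algorithm if the regret is at most $r$ on every prefix. Gofer and Mansour showed that a large family of well-tuned algorithms has no easy sequences of high quadratic variation. We ask how many easy sequences an *arbitrary* algorithm can have. For $N$ experts with binary losses, we prove that no algorithm has more than $N^C$ times as many as the algorithm that always follows the first expert. Here $C$ is an absolute constant, the bound holds for every horizon $T$ and every integer $r\ge0$, and a polynomial factor is necessary. For fixed $N$, the largest attainable fraction of $r$-easy sequences is $\Theta(\min\{1,(r+1)^2/T\}^{\gamma_N})$, where $\gamma_N$ is the survival exponent of a Brownian prey chased by $N-1$ Brownian pursuers. We deduce a sharp lower bound on the anytime regret of every algorithm on almost every sequence. We also show that the expected time until the regret exceeds $r$ is finite for all algorithms if and only if $N\ge5$.

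**Keywords** Regret minimization · Online learning · Regret lower bounds · Anytime regret · Brownian pursuit

## 1 Introduction

A worst case lower bound says that every algorithm has some difficult sequences. It does not say how many sequences escape the bound. Gofer and Mansour (2016) settled this for a large family of potential-based algorithms: when tuned for low worst case regret, these algorithms have high *anytime regret* (maximal regret over prefixes) on every sequence of high quadratic variation. Such a statement cannot hold for all algorithms, since any given sequence is easy for some algorithm. For general algorithms the question becomes one of counting. On how many sequences can a single algorithm keep its anytime regret at most $r$?

One benchmark is the *constant algorithm*, which ignores the data and always follows expert 1. It succeeds when that expert stays within $r$ of the lead throughout. A learning algorithm can also succeed on sequences where every expert falls far behind at some point, and it can build up a reserve of negative regret to spend later. One might expect these advantages to compound over a long horizon.

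Our main result is that they do not. With $N$ experts and binary losses, every algorithm satisfies
$$\#\{r\text{-easy sequences}\}\le N^C\cdot\#\{r\text{-easy sequences of the constant algorithm}\}$$
for all $N$, $T$ and $r$ (Theorem 2). The factor cannot be replaced by $N^{o(1)}$ (Theorem 3). For algorithms that select one expert per round we prove an explicit version, with factor $N$ and half the horizon, that holds for i.i.d. losses of any distribution (Theorem 1).

For fixed $N$, it follows that the largest possible fraction of $r$-easy sequences is $\Theta(\min\{1,(r+1)^2/T\}^{\gamma_N})$ (Theorem 4). The exponents come from a classical pursuit problem: $\gamma_2=1/2$, $\gamma_3=3/4$, and $\gamma_N\sim\frac14\ln N$.

The proof views the algorithm as a prey and the experts as pursuers. Following an expert freezes the distance to that pursuer for one round. We show that postponing a freeze can only improve the chance of survival, which turns survival probabilities of the constant algorithm into supermartingales for every selecting algorithm. To handle arbitrary weights, we construct a potential that has the same property and is also convex under uniform translation. A recursion over doubling horizons converts the potential bound into a bound on probabilities.

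The result depends on the geometry of the simplex. When the decision set is a disk, learning increases the number of easy sequences by a factor superpolynomial in $T$.

### 1.1 Related work

The closest work is that of Gofer and Mansour (2016). Guzmán et al. (2021) give best case lower bounds for Regularized Follow the Leader with time-varying regularizers. Both concern specific families of algorithms.

Lower bounds for all algorithms usually estimate the expected regret on random losses (Cesa-Bianchi and Lugosi 2006; Orabona and Pál 2015). Random walks also give exact worst case values for few experts (Cover 1965; Gravin et al. 2016; Harvey et al. 2020). These results show that the regret is sometimes large, whereas we need to show that it is rarely small. No argument about the final regret alone can give our bounds, since the constant algorithm ends with zero regret on at least a $1/N$ fraction of all sequences. We know of no earlier determination of the lower tail of the anytime regret over all algorithms.

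The pursuit problem without a controller was studied by Bramson and Griffeath (1991), Kesten (1992), Li and Shao (2001, 2002), and Ratzkin and Treibergs (2009). Survival estimates for random walks in cones are due to Varopoulos (1999) and Denisov and Wachtel (2015, 2019). That literature describes the constant algorithm. Our contribution is the comparison with all other algorithms.

### 1.2 Outline

Section 2 gives definitions and the results we quote. Section 3 treats algorithms that select a single expert, and Sect. 4 treats arbitrary weights. Section 5 derives the exact order for fixed $N$. Section 6 gives applications and discusses scope. Longer calculations are in the Appendix.

## 2 Preliminaries

### 2.1 Regret minimization

There are $N\ge2$ experts, and we write $n=N-1$. In round $t$ an algorithm $A$ chooses a probability vector $\mathbf p_t$ based on past losses, and then incurs the loss $\mathbf p_t\cdot\mathbf l_t$. The cumulative losses of the experts are $\mathbf L_t=(L_{1,t},\dots,L_{N,t})$, and that of $A$ is $L_{A,t}$. The regret is $R_{A,t}=L_{A,t}-\min_kL_{k,t}$, and the anytime regret is $R^*_{A,T}=\max_{t\le T}R_{A,t}$. We call $A$ *selecting* if every $\mathbf p_t$ is a vertex of the simplex.

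Unless stated otherwise, the losses $l_{k,t}$ are independent fair bits and $r\ge0$ is an integer. Thus
$$\pi_{A,T}(r)=\mathbb P(R^*_{A,T}\le r)$$
is the fraction of binary sequences that are $r$-easy. We write $\pi_T(r)$ for its value under the constant algorithm. Upper bounds for deterministic algorithms extend to randomized ones by conditioning on the internal randomness.

The *slack* of expert $k$ is $Y_{k,t}=r+L_{k,t}-L_{A,t}$. A sequence is $r$-easy exactly when all slacks stay non-negative. We write $\mathbf Y^j_t\in\mathbb R^n$ for the slack vector with entry $j$ deleted. For $\mathbf x\in\mathbb Z^N$, the *gap vector* is $D(\mathbf x)=(x_k-x_J)_{k\ne J}$, where the *leader* $J$ is the first index minimizing $x_k$. Vector inequalities are entrywise, and $\mathbf 1$ is the all-one vector.

### 2.2 The pursuit walk

Let $\zeta_t$ and $\xi_{k,t}$, for $1\le k\le n$ and $t\ge1$, be independent copies of a single loss. Define
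$$S_{k,t}=\sum_{\tau\le t}(\xi_{k,\tau}-\zeta_\tau),\qquad \mathcal E_m(\mathbf y)=\{\mathbf y+\mathbf S_t\ge\mathbf 0\text{ for }0\le t\le m\},\qquad u_m(\mathbf y)=\mathbb P(\mathcal E_m(\mathbf y)).$$
Then $\pi_T(r)=u_T(r\mathbf 1)$. We also define the operators
$$M_0F(\mathbf y)=\mathbb E\,F(\mathbf y+\boldsymbol\xi_1-\zeta_1\mathbf 1),\qquad M_kF(\mathbf y)=\mathbb E\,F(\mathbf y+\boldsymbol\xi_1-\xi_{k,1}\mathbf 1)\quad(1\le k\le n).$$
If expert $j$ is relabeled $0$ and the others $1,\dots,n$, then $M_k$ describes a step of $\mathbf Y^j_t$ in which expert $k$ is selected.

We use the inequality of Harris (1960): two bounded functions that are non-decreasing in every $\xi_{k,t}$ and non-increasing in every $\zeta_t$ have non-negative covariance. For fair bits, Kolmogorov's maximal inequality and a union bound give
$$\pi_m(r)\ge1/2\quad\text{whenever }(r+1)^2\ge Nm.\tag{1}$$

### 2.3 Brownian pursuit

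For independent standard Brownian motions $B_0,B_1,\dots$, let
$$w_n(s)=\mathbb P\big(1+B_k(t)-B_0(t)>0\text{ for all }1\le k\le n,\ t\le s\big).$$
There is an exponent $\gamma_N$, non-decreasing in $N$, such that $w_{N-1}(s)=\Theta(s^{-\gamma_N})$ as $s\to\infty$. The following facts are known.

- $\gamma_2=1/2$ and $\gamma_3=3/4$ (see Bramson and Griffeath 1991).
- $\gamma_4\le1<\gamma_5$ (Li and Shao 2001; Ratzkin and Treibergs 2009). Numerically, $\gamma_4\approx0.913$ (ben-Avraham et al. 2003).
- $\gamma_N/\ln N\to1/4$ (Li and Shao 2002).

A centered random walk with bounded steps and non-degenerate covariance stays in an open convex cone for $T$ steps with probability $(\kappa+o(1))T^{-\gamma}$. Here $\gamma$ is the exponent of Brownian motion with the same covariance. The constant $\kappa$ depends on the starting point, and it is positive if the walk can travel arbitrarily far along an interior ray without leaving the cone (Denisov and Wachtel 2019, Theorem 1 and Corollary 2). Applying this to $\mathbf 1+\mathbf S_t$ in the positive orthant gives, for fixed $N$,
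$$\pi_T(0)=\Theta(T^{-\gamma_N}).\tag{2}$$

## 3 Algorithms that select a single expert

In this section the losses are i.i.d. with an arbitrary distribution on $\mathbb R$, and $r\ge0$ is real. We begin with an interchange argument of the kind used for rearrangement inequalities.

**Lemma 1** *Let $\zeta_1,\dots,\zeta_{m+1}$ be i.i.d. with sum $\Sigma$. Let $G$ be a bounded non-increasing function of their $m+1$ partial sums. Let $g(z_1,\dots,z_m;\Sigma)$ be bounded and non-increasing in each $z_i$. Then*
$$\mathbb E[G\,g(\zeta_2,\dots,\zeta_{m+1};\Sigma)]\le\mathbb E[G\,g(\zeta_1,\dots,\zeta_m;\Sigma)].$$

*Proof* Let $g_t$ be the value of $g$ on the sequence with $\zeta_t$ deleted. Swapping $\zeta_t$ and $\zeta_{t+1}$ preserves $\Sigma$, interchanges $g_t$ and $g_{t+1}$, and changes only the $t$-th partial sum. If $G'$ is the value of $G$ after the swap, then
$$\mathbb E[G(g_{t+1}-g_t)]=\tfrac12\mathbb E[(G-G')(g_{t+1}-g_t)].$$
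Both factors on the right are non-negative when $\zeta_t\le\zeta_{t+1}$, and both are non-positive otherwise. Summing over $1\le t\le m$ proves the claim. □

We now give each pursuer its own deadline. For a vector $\mathbf s$ of $n$ non-negative integers, let
$$u_{\mathbf s}(\mathbf y)=\mathbb P(y_k+S_{k,t}\ge0\text{ for all }k\text{ and }0\le t\le s_k).$$
This is non-increasing in $\mathbf s$. Let $\mathbf e_k$ be the $k$-th unit vector, with $\mathbf e_0=\mathbf 0$.

**Lemma 2** *For $\mathbf y\ge\mathbf 0$ and $0\le k\le n$, it holds that $M_ku_{\mathbf s}(\mathbf y)\le u_{\mathbf s+\mathbf 1-\mathbf e_k}(\mathbf y)$.*

*Proof* For $k=0$ equality holds by the Markov property. Let $k\ge1$ and $m=s_k$. On the left side, call the selected expert's first loss $\zeta_1$, and let the later steps use $\zeta_2,\zeta_3,\dots$. The left side is then the probability that
$$y_i+S_{i,t}\ge0\quad(i\ne k,\ t\le s_i+1)\qquad\text{and}\qquad y_k+\sum_{\tau\le t}(\xi_{k,\tau}-\zeta_{\tau+1})\ge0\quad(t\le m).$$
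Condition on all the $\xi$'s and on $\zeta_t$ for $t>m+1$. Apply Lemma 1 with $G$ the indicator of the first condition and $g$ the indicator of the second. This replaces $\zeta_{\tau+1}$ by $\zeta_\tau$, which gives the right side. □

**Theorem 1** *For i.i.d. losses of any distribution, every selecting algorithm satisfies*
$$\pi_{A,T}(r)\le N\,\pi_{\lceil T/2\rceil}(r).$$

*Proof* Fix an expert $j$. Give each other expert a counter that starts at $\lceil T/2\rceil$ and, while positive, decreases by one in each round in which that expert is not selected. Let $\mathbf s_t$ be the vector of counters after round $t$.

If expert $k$ is selected in round $t+1$, then $\mathbf s_{t+1}$ is determined by the first $t$ rounds, and $\mathbf s_{t+1}+\mathbf 1-\mathbf e_k\ge\mathbf s_t$. By Lemma 2,
$$X_t=\mathbb 1\{R^*_{A,t}\le r\}\,u_{\mathbf s_t}(\mathbf Y^j_t)$$
is a non-negative supermartingale, with $X_0=\pi_{\lceil T/2\rceil}(r)$.

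Suppose the sequence is $r$-easy and $j$ is a most frequently selected expert. Every other expert is then selected at most $\lfloor T/2\rfloor$ times, so $\mathbf s_T=\mathbf 0$ and $X_T=1$. This event therefore has probability at most $X_0$. Summing over $j$ completes the proof. □

## 4 Algorithms with arbitrary weights

We return to fair bits. A general algorithm cannot be reduced to Theorem 1 by sampling from $\mathbf p_t$, since sampling may change the regret by order $\sqrt T$. We will instead use Jensen's inequality, which requires a potential that is convex in the algorithm's loss.

### 4.1 A potential for all algorithms

For $\mathbf y\in\mathbb Z^n$ define
$$f(\mathbf y)=\max\{0,\,1+\min_ky_k\},\qquad F_m(\mathbf y)=\mathbb E[f(\mathbf y+\mathbf S_m);\ \mathcal E_m(\mathbf y)].$$
The function $F_m$ is symmetric, non-negative and non-decreasing, and it vanishes unless $\mathbf y\ge\mathbf 0$. We have $F_0=f$, and $F_{m+1}(\mathbf y)=M_0F_m(\mathbf y)$ for $\mathbf y\ge\mathbf 0$.

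**Lemma 3** *(i) For $\mathbf y\ge\mathbf 0$ and $0\le k\le n$, it holds that $M_kF_m(\mathbf y)\le F_m(\mathbf y)$. (ii) For every $\mathbf y$, the sequence $i\mapsto F_m(\mathbf y+i\mathbf 1)$, $i\in\mathbb Z$, is convex.*

*Proof* (i) A step from $\mathbf y\ge\mathbf 0$ has mean zero and ends in $\{\mathbf y\ge-\mathbf 1\}$, where $f$ equals the concave function $1+\min_ky_k$. Hence $M_kf(\mathbf y)\le f(\mathbf y)$, and it suffices to show that
$$M_kF_m(\mathbf y)\le\mathbb E[M_kf(\mathbf y+\mathbf S_m);\ \mathcal E_m(\mathbf y)].\tag{3}$$
For $k=0$ both sides equal $F_{m+1}(\mathbf y)$.

For $k\ge1$, repeat the proof of Lemma 2 with $\mathbf s=m\mathbf 1$, multiplying $g$ by the value of $f$ at the final position. The final coordinates other than $k$ depend on the $\zeta$'s only through $\Sigma$, and $f$ is non-decreasing in coordinate $k$, so Lemma 1 still applies. After the interchange, all coordinates follow $\mathbf y+\mathbf S_t$ for $m$ steps, and coordinate $k$ is frozen in the last step. This is the right side of (3).

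(ii) The claim holds for $f$, and we proceed by induction. Translating $\mathbf y$ along $\mathbf 1$, we may assume that its minimal entry is $y_k=0$. Put
$$\phi(i)=F_{m+1}(\mathbf y+i\mathbf 1),\qquad \alpha_{\boldsymbol\xi}(i)=F_m(\mathbf y+\boldsymbol\xi+i\mathbf 1).$$
Then $\phi(i)=0$ for $i<0$. For $i\ge0$ we have $\phi(i)=\frac12\mathbb E[\alpha_{\boldsymbol\xi}(i)+\alpha_{\boldsymbol\xi}(i-1)]$, with $\boldsymbol\xi$ uniform on $\{0,1\}^n$. By the induction hypothesis, it remains only to check that
$$2(\phi(1)-2\phi(0))=\mathbb E[\alpha_{\boldsymbol\xi}(1)-\alpha_{\boldsymbol\xi}(0)-2\alpha_{\boldsymbol\xi}(-1)]\ge0.$$
Pair each $\boldsymbol\xi$ having $\xi_k=0$ with $\boldsymbol\xi'=\boldsymbol\xi+\mathbf e_k$. Since $\alpha_{\boldsymbol\xi}(-1)=0$, convexity shows that the term for $\boldsymbol\xi$ is at least $\alpha_{\boldsymbol\xi}(0)$. Since $\alpha_{\boldsymbol\xi'}(-2)=0$, convexity shows that the term for $\boldsymbol\xi'$ is at least $-\alpha_{\boldsymbol\xi'}(-1)$. Finally, $\boldsymbol\xi'-\mathbf 1\le\boldsymbol\xi$ gives $\alpha_{\boldsymbol\xi'}(-1)\le\alpha_{\boldsymbol\xi}(0)$, so each pair contributes a non-negative amount. □

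**Lemma 4** *For every algorithm and all $m,t\ge0$,*
$$\mathbb E[F_m(D(\mathbf L_t));\ R^*_{A,t}\le r]\le N\,F_m(r\mathbf 1).$$

*Proof* Extend $F_m$ to $\mathbb Z^n+\mathbb R\mathbf 1$ by linear interpolation along $\mathbf 1$. The extension is convex and non-decreasing in that direction. A non-negative point of this set has the form $\mathbf y+\theta\mathbf 1$, with $\mathbf y\ge\mathbf 0$ integral and $0\le\theta<1$. Averaging Lemma 3(i) at $\mathbf y$ and $\mathbf y+\mathbf 1$ shows that it holds at all such points.

Fix $j$, write $\mathbf l$ and $\mathbf p$ for the losses and weights of round $t+1$, and let $\mathbf l^j$ be $\mathbf l$ without entry $j$. By convexity,
$$F_m(\mathbf Y^j_{t+1})=F_m\big(\mathbf Y^j_t+\mathbf l^j-(\mathbf p\cdot\mathbf l)\mathbf 1\big)\le\sum_{k=1}^Np_k\,F_m(\mathbf Y^j_t+\mathbf l^j-l_k\mathbf 1).$$
When $\mathbf Y^j_t\ge\mathbf 0$, the conditional expectation of the right side is at most $F_m(\mathbf Y^j_t)$. Thus $\mathbb 1\{R^*_{A,t}\le r\}F_m(\mathbf Y^j_t)$ is a supermartingale starting at $F_m(r\mathbf 1)$.

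On an easy sequence, the leader $J$ at time $t$ satisfies $\mathbf Y^J_t=D(\mathbf L_t)+Y_{J,t}\mathbf 1$ with $Y_{J,t}\ge0$. Hence $F_m(D(\mathbf L_t))\le\sum_jF_m(\mathbf Y^j_t)$, and the claim follows. □

### 4.2 The main comparison

The gap vector in Lemma 4 does not depend on the algorithm. What remains is to estimate $F_m$, and we do so in two lemmas proved in the Appendix. The first says that, from any starting position, the leader after $m$ rounds usually has an inverse polynomial chance of leading for $m$ more.

**Lemma 5** *For every $b\ge1$ there is a constant $C_b$ such that for all $N\ge2$, $m\ge1$ and $\mathbf x\in\mathbb Z^N$,*
$$\mathbb P\big(u_m(D(\mathbf x+\mathbf L_m))<N^{-C_b}\big)\le N^{-b}.$$

**Lemma 6** *There are absolute constants $a,a_1,a_2,\dots>0$ such that for all $N\ge2$, $m\ge1$ and $r\ge0$:*

*(i) $\pi_{2m}(r)\ge N^{-a}\pi_m(r)$.*

*(ii) If $m$ is a power of two, then $\mathbb E\big[|S_{k,m}|^q\mid\mathcal E_m(r\mathbf 1)\big]^{1/q}\le a_q\sqrt m\ln N$ for all $k$ and all integers $q\ge1$.*

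*(iii) $F_m(\mathbf y)\ge u_m(\mathbf y)\sqrt m/(4N^3)$ for $\mathbf y\ge\mathbf 0$.*

**Theorem 2** *There is an absolute constant $C$ such that for every $N\ge2$, $T\ge1$, integer $r\ge0$, and algorithm $A$,*
$$\pi_{A,T}(r)\le N^C\pi_T(r).$$

*Proof* Write $v_t=\pi_{A,t}(r)$ and $\pi_t=\pi_t(r)$, and let $m$ be a power of two. We claim that, for an absolute constant $C'$,
$$v_{2m}\le N^{-a-1}v_m+N^{C'}\pi_m.\tag{4}$$
If $(r+1)^2\ge Nm$, this follows from (1).

Otherwise, apply Lemma 5 with $b=a+1$, conditionally on the first $m$ rounds. The probability that $R^*_{A,m}\le r$ and $u_m(D(\mathbf L_{2m}))<N^{-C_b}$ is at most $N^{-a-1}v_m$. On all other easy sequences of length $2m$, Lemma 6(iii) gives $F_m(D(\mathbf L_{2m}))\ge\sqrt m/(4N^{C_b+3})$. By Lemma 4 and Markov's inequality, these sequences have probability at most
$$4N^{C_b+4}F_m(r\mathbf 1)/\sqrt m.$$
Since $f(r\mathbf 1+\mathbf S_m)\le r+1+|S_{1,m}|$, Lemma 6(ii) gives $F_m(r\mathbf 1)\le(\sqrt N+a_1\ln N)\sqrt m\,\pi_m$. This proves (4).

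Dividing (4) by $\pi_{2m}$ and using Lemma 6(i), we obtain
$$\frac{v_{2m}}{\pi_{2m}}\le\frac12\cdot\frac{v_m}{\pi_m}+N^{C'+a}.$$
As $\pi_1\ge1/2$, induction gives $v_m\le2N^{C'+a}\pi_m$ for all powers of two. For $m\le T<2m$ we conclude that $v_T\le v_m\le2N^{C'+2a}\pi_{2m}\le2N^{C'+2a}\pi_T$. □

Learning can in fact gain a polynomial factor. Consider the algorithm that selects experts uniformly at random until some slack reaches zero, and then follows that expert forever. It behaves almost like an independent prey that is allowed one capture. The Appendix uses it to prove the following.

**Theorem 3** *There is a constant $c>0$ such that, for infinitely many $N$, some selecting algorithm and some $T$ and $r$ satisfy $\pi_{A,T}(r)\ge N^c\pi_T(r)$.*

## 5 The exact order for a fixed number of experts

In this section and the next, constants may depend on $N$, and $\gamma=\gamma_N$.

**Theorem 4** *Uniformly in $T\ge1$ and $r\ge0$,*
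$$\sup_A\pi_{A,T}(r)=\Theta\left(\min\left\{1,\frac{(r+1)^2}{T}\right\}^{\gamma_N}\right),$$
*and the constant algorithm attains this order.*

*Proof* By Theorem 2 it suffices to estimate $\pi_T(r)$. Estimates of this type go back to Varopoulos (1999), and we derive the one we need from (2).

Let $s=(r+1)^2$. The probability that $\mathbf S_s\ge r\mathbf 1$ is positive for each $r$, and it is bounded away from zero by the central limit theorem. The Markov property and Harris' inequality give $\pi_{s+T}(0)=\Omega(\pi_s(0)\pi_T(r))$. By (2),
$$\pi_T(r)=O\big((r+1)^{2\gamma}T^{-\gamma}\big).\tag{5}$$

For the lower bound, let $s\le T$ be a power of two and $X=\max_kS_{k,s}$. On $\mathcal E_s(\mathbf 0)$, considering the cases $X\le r$ and $X>r$ and using (5), we have
$$u_T(\mathbf S_s)\le\pi_T(X)\le\pi_T(r)+O\left(\frac{(X+1)^{2\gamma+1}}{(r+1)T^\gamma}\right).$$
The expectation of the left side given $\mathcal E_s(\mathbf 0)$ is $\pi_{s+T}(0)/\pi_s(0)$. By (2) and Lemma 6(ii), there are $c',c''>0$ with
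$$\pi_T(r)\ge(s/T)^\gamma\big(c'-c''\sqrt s/(r+1)\big).$$
Put $\epsilon=c'/(2c'')$ and take the largest power of two $s\le\min\{T,\epsilon^2(r+1)^2\}$. If there is none, then $r$ is bounded and $\pi_T(r)\ge\pi_T(0)$ suffices. □

This order is compatible with optimal worst case regret. An algorithm may follow expert 1 until its regret exceeds $\sqrt{T\ln N}$, and then start a fresh copy of Randomized Weighted Majority (RWM). Its regret is always $O(\sqrt{T\ln N})$, and it keeps all the $r$-easy sequences of the constant algorithm for every $r\le\sqrt{T\ln N}$.

RWM itself is far from optimal in this sense. All but an exponentially small fraction of binary sequences have at least $T/4$ rounds in which the losses are not all equal. With learning rate $\Theta(1/\sqrt T)$, RWM has anytime regret $\Omega(\sqrt T)$ on each of these (Gofer and Mansour 2016, Theorem 9).

## 6 Applications and scope

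### 6.1 Infinite sequences

We now let the algorithm run on an infinite sequence of fair bits.

**Corollary 1** *Let $\tau_A$ be the first time the regret of $A$ exceeds $r$. If $N\le4$, the constant algorithm has $\mathbb E\tau_A=\infty$. If $N\ge5$, then $\sup_A\mathbb E\tau_A=\Theta((r+1)^2)$.*

*Proof* We have $\mathbb E\tau_A=\sum_{T\ge0}\pi_{A,T}(r)$. Apply Theorem 4 and the inequalities $\gamma_4\le1<\gamma_5$. □

The next statement is the counterpart, for all algorithms, of an individual sequence lower bound.

**Corollary 2** *If $\kappa>1/(2\gamma_N)$, then for every algorithm, almost every sequence satisfies*
$$R^*_{A,T}\ge\sqrt T/(\ln T)^\kappa\quad\text{for all large }T.$$
*This is false for $\kappa=1/(2\gamma_N)$.*

*Proof* By Theorem 4, a violation at some $T\in[2^i,2^{i+1})$ has probability $O(i^{-2\kappa\gamma})$. The first claim follows from the Borel–Cantelli lemma.

For $\kappa=1/(2\gamma)$, use the constant algorithm. Let $r_i=\lfloor2^{i/2}i^{-\kappa}\rfloor$ and $H_i=\mathcal E_{2^i}(r_i\mathbf 1)$. The event $H_i$ implies a violation at time $2^i$, and $\mathbb P(H_i)=\Theta(1/i)$. For $j>i$, (5) and Lemma 6(ii) give
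$$\mathbb P(H_j\mid H_i)\le\mathbb E\big[\pi_{2^{j-1}}(r_j+\|\mathbf S_{2^i}\|_\infty)\mid H_i\big]=O\big(1/j+2^{-(j-i)\gamma}\big).$$
Thus $\sum_i\mathbb P(H_i)$ diverges, and $\sum_{i,j\le m}\mathbb P(H_i\cap H_j)=O\big((\sum_{i\le m}\mathbb P(H_i))^2\big)$. These two conditions imply that infinitely many $H_i$ occur with positive probability (Kochen and Stone 1964). □

### 6.2 Other decision sets

The comparison with constant algorithms does not extend to general online linear optimization.

**Theorem 5** *Let the decision set be the unit disk, and let the losses be independent and uniform on $\{-1,1\}^2$. There are an algorithm $A$ and a constant $r$ with $\pi_{A,T}(r)\ge T^{-O(1)}$, whereas every fixed decision has anytime regret at most $r$ with probability $\exp(-\Omega(T^{1/3}))$.*

*Proof* The regret of decisions $\mathbf x_\tau$ is $\sum_{\tau\le t}\mathbf x_\tau\cdot\mathbf l_\tau+\|\mathbf L_t\|_2$. A fixed decision parallel to a unit vector $\mathbf v$ has regret at least $\|\mathbf L_t\|_2-|\mathbf v\cdot\mathbf L_t|$. On an easy sequence, therefore, $(\mathbf v^\perp\cdot\mathbf L_t)^2\le2r\|\mathbf L_t\|_2$ for all $t\le T$.

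By Hoeffding's inequality, $\max_{t\le T}\|\mathbf L_t\|_2\le T^{2/3}$ except with probability $\exp(-\Omega(T^{1/3}))$. The unit-variance walk $\mathbf v^\perp\cdot\mathbf L_t$ must then stay in an interval of length $O(T^{1/3})$. By the central limit theorem, it leaves with conditional probability at least $1/2$ in each of $\Omega(T^{1/3})$ blocks of length $\Theta(T^{2/3})$. This proves the second claim.

The algorithm $A$ works in epochs $i=i_0,i_0+1,\dots$ of length $2\cdot4^i$. It plays $(-1,0)$ in the first half of an epoch and $(1,0)$ in the second. Let $\phi$ rise linearly from $0$ to $2^i$ over the first half, and return linearly to $0$ over the second. Call the epoch *good* if the loss vector accumulated within it stays within distance $2^i/8$ of $(\phi,0)$. For large $i_0$, Donsker's theorem bounds the probability of this below by a positive constant. Hence all $O(\ln T)$ epochs are good with probability $T^{-O(1)}$.

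In that case, during epoch $i$ we have $\|\mathbf L_t\|_2\le\phi+\frac14 2^i$, and the algorithm's loss within the epoch is at most $-\phi+\frac38 2^i$. Each completed epoch $j$ contributes loss at most $-\frac{13}{8}2^j$. The regret is thus at most $\frac58 2^{i_0}$ in the first epoch, and at most $(\frac58-\frac{13}{16})2^i<0$ afterwards. Take $r=2^{i_0}$. □

We have not optimized the exponents in Theorems 2 and 3, and the gap between them is large. The best exponent remains open, as does the question of which polytopes admit a comparison with fixed decisions.

## Appendix: Missing proofs

*Proof of Lemma 5* Set
$$\Delta=\sqrt{(b+1)m\ln N},\qquad\lambda=12\Delta/m,\qquad\mu=27\lambda,\qquad\beta=e^{-\mu}.$$
If $\lambda>1$, then $m<144(b+1)\ln N$, and the bound $u_m(\mathbf y)\ge2^{-m}$ for $\mathbf y\ge\mathbf 0$ suffices. We therefore assume $\lambda\le1$. For $\mathbf y\ge\mathbf 0$ let $\Pi(\mathbf y)=\prod_k(1-\beta^{y_k+1})$.

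Change the law of each $\zeta_t$ so that it equals $1$ with probability $\beta/(1+\beta)$. The down and up probabilities of each coordinate then have ratio $\beta$, so coordinate $k$ stays non-negative forever with probability $1-\beta^{y_k+1}$. By Harris' inequality, $\mathcal E_m(\mathbf y)$ has probability at least $\Pi(\mathbf y)$ under the new law. The likelihood ratio over $m$ steps has second moment $(1+\tanh^2(\mu/2))^m\le e^{\mu^2m/4}$. The Cauchy–Schwarz inequality gives
$$u_m(\mathbf y)\ge e^{-\mu^2m/4}\,\Pi(\mathbf y)^2.\tag{6}$$

Next, let $\nu$ be the probability mass function of $\mathrm{Bin}(m,1/2)$. For any integer $i_0$, put $i_1=\max\{i_0,\lceil m/2-\Delta\rceil\}$. We claim that
$$\sum_{i\ge i_1}\nu(i)\,(1-\beta^{i-i_0+1})^{-1/2}\le1.\tag{7}$$
For $i\ge m/2-2\Delta$ we have $\nu(i+1)\le\frac{1+\lambda/3}{1-\lambda/3}\nu(i)\le e^\lambda\nu(i)$. Also, $(1-e^{-z})^{-1/2}-1\le e^{-z/2}/\sqrt z$ for $z>0$. The left side of (7) thus exceeds $\sum_{i\ge i_1}\nu(i)$ by at most
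$$\nu(i_1)\sum_{d\ge1}\frac{e^{\lambda d-\mu d/2}}{\sqrt{\mu d}}\le\nu(i_1)\int_0^\infty\frac{e^{-\mu z/4}}{\sqrt{\mu z}}\,dz=\frac{2\sqrt\pi}{\mu}\nu(i_1)\le\frac{\nu(i_1)}{e^2\lambda}.$$
On the other hand, $\theta=\lceil1/\lambda\rceil$ satisfies $\theta\le2/\lambda\le\Delta$, so
$$\sum_{i<i_1}\nu(i)\ge\theta e^{-\lambda\theta}\nu(i_1)\ge\frac{\nu(i_1)}{e^2\lambda}.$$
This proves (7).

Let $H$ be the event that $L_{k,m}\ge m/2-\Delta$ for all $k$. By Hoeffding's inequality, $H$ fails with probability at most $N^{-b-1}$. Write $\Pi=\Pi(D(\mathbf x+\mathbf L_m))$.

Fix $j$, condition on $L_{j,m}$, and apply (7) to each of the independent variables $L_{k,m}$, $k\ne j$, with $i_0=x_j+L_{j,m}-x_k$. This shows that $\mathbb E[\Pi^{-1/2};\,H,\ j\text{ is the leader}]\le1$. Summing over $j$ and using Markov's inequality, we get
$$\mathbb P(H,\ \Pi^{-1/2}>N^{b+2})\le N^{-b-1}.$$
By (6), outside an event of probability at most $2N^{-b-1}\le N^{-b}$ we have $u_m(D(\mathbf x+\mathbf L_m))\ge e^{-\mu^2m/4}N^{-4(b+2)}$. Since $\mu^2m/4=162^2(b+1)\ln N$, the lemma follows. □

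*Proof of Lemma 6* (i) Let $H=\{\mathbf S_t\ge\mathbf 0\text{ for }m\le t\le2m\}$. By symmetry among the experts, and by Lemma 5 with $b=1$ and $\mathbf x=\mathbf 0$,
$$N\,\mathbb P(H)\ge\mathbb E\,u_m(D(\mathbf L_m))\ge N^{-C_1-1}.$$
Harris' inequality gives $\pi_{2m}(r)\ge\pi_m(r)\mathbb P(H)$, so we may take $a=C_1+2$.

(ii) Let $m=2^h$, and put $X_i=2^{-i/2}|S_{k,2^{i+1}}-S_{k,2^i}|$ for $0\le i<h$. Then $\mathbb Ee^{X_i}\le2e^{1/4}\le3$, and $X_i$ is independent of $\mathcal E_{2^i}(r\mathbf 1)$. By part (i),
$$\mathbb E[e^{X_i}\mid\mathcal E_m(r\mathbf 1)]\le3\pi_{2^i}(r)/\pi_m(r)\le3N^{a(h-i)}.$$
Any non-negative variable satisfies $\|X\|_q\le\ln\mathbb Ee^X+q$, since $\max\{z,0\}^q\le q!\,e^z$. By Minkowski's inequality, the conditional $q$-norm of $S_{k,m}$ is at most
$$1+\sum_{i<h}2^{i/2}\big(\ln3+a(h-i)\ln N+q\big)\le a_q\sqrt m\ln N.$$

(iii) Harris' inequality gives $F_m(\mathbf y)\ge u_m(\mathbf y)\,\mathbb Ef(\mathbf S_m)$. Let $\theta=\sqrt m/(2N^2)$. If $\theta\le1$, then $\mathbb Ef(\mathbf S_m)\ge\mathbb P(\mathbf S_m\ge\mathbf 0)\ge1/N\ge\theta/N$.

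Suppose $\theta>1$. A difference of two cumulative losses takes each value with probability at most $1/\sqrt{\pi m}$. It is therefore smaller than $\theta$ in absolute value with probability at most $3\theta/\sqrt{\pi m}\le N^{-2}$. With probability at least $1/2$, all pairs are at least $\theta$ apart. By symmetry, $\mathbb P(\mathbf S_m\ge\theta\mathbf 1)\ge1/(2N)$, so $\mathbb Ef(\mathbf S_m)\ge\theta/(2N)$. □

*Proof of Theorem 3* All constants in this proof are absolute. By Donsker's theorem, with $n+1$ experts we have $\pi_{\lfloor4r^2s\rfloor}(r)\to w_n(s)$ as $r\to\infty$.

*Step 1: uniform estimates.* We claim that there are $c_1,c_2>0$ such that, for large $n$ and $K\ge\ln n$,
$$c_1K\ln n\le-\ln w_n(e^K)\le c_2K\ln n.\tag{8}$$
For the upper bound, start from (1), apply Lemma 6(i) $O(K)$ times, and let $r\to\infty$.

The lower bound is a standard supermultiplicativity argument. Let $p=\mathbb P(B_k(1)-B_0(1)\ge1\text{ for all }1\le k\le n)$. Requiring $B_0(1)\le-1-2\sqrt{\ln n}$ and all $B_k(1)\ge-2\sqrt{\ln n}$ shows that $p\ge n^{-O(1)}$. Harris' inequality passes to the Brownian limit, and together with the Markov property and scaling it gives
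$$w_n(s(1+e^K))\ge w_n(s)\,p\,w_n(e^K).$$
Iterating and comparing with the decay rate of $w_n$ yields $p\,w_n(e^K)\le e^{-K\gamma_{n+1}}$. Since $\gamma_{n+1}\sim\frac14\ln n$, (8) follows.

*Step 2: choosing $N$.* Let $K$ be a large integer, and set $s=e^K$, $d=\lceil2c_2/c_1\rceil$, $n_0=K^8$ and $n_1=n_0^d$. By (8), $\ln(w_{n_0}(s)/w_{n_1}(s))\ge\frac12c_1K\ln n_1$. Since $\sum_{n_0<N\le n_1}1/N\le\ln n_1$, some $N\in(n_0,n_1]$ has $\ln(w_{N-1}(s)/w_N(s))\ge c_1K/(2N)$. For this $N$,
$$z:=N\big(w_{N-1}(s)-w_N(s)\big)\ge\tfrac14c_1K\,w_{N-1}(s).\tag{9}$$
The quantity $z$ is the probability that exactly one of $N$ pursuers reaches the prey by time $s$. By (8), $\ln(1/z)=O(K\ln K)$. Put $\epsilon=K^{-5/4}$, $s'=(1-\epsilon)^2s$ and $T=\lfloor4r^2s'\rfloor$. Below, $o(\cdot)$ refers to $K\to\infty$.

*Step 3: coupling.* Let $A$ be the algorithm described before Theorem 3. Independently in each round, draw $\boldsymbol\xi_t$ uniformly from $\{0,1\}^N$ and an independent uniform expert $I_t$. Conditionally on $\boldsymbol\xi_t$, couple a fair bit $\zeta_t$ maximally with $\xi_{I_t,t}$. Then $(\zeta_t,\boldsymbol\xi_t)$ is uniform on $\{0,1\}^{N+1}$, and
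$$\mathbb P(\zeta_t\ne\xi_{I_t,t})=\mathbb E\Big|\tfrac1N\textstyle\sum_k\xi_{k,t}-\tfrac12\Big|\le\tfrac1{2\sqrt N}.$$
Use $\boldsymbol\xi_t$ as the loss vector until $A$ commits to an expert $j$, and afterwards replace entry $j$ by $\zeta_t$. The losses then have the correct distribution.

Let $\mathbf S_t$ be the pursuit walk with these $N$ pursuers, and let $e_t=\sum_{\tau\le t}(\xi_{I_\tau,\tau}-\zeta_\tau)$, a centered random walk. If $A$ commits at time $\sigma$, each slack that has not been frozen by the commitment equals $r+S_{k,t}-e_{\min\{t,\sigma\}}$. Slacks move in steps of at most one. Hence the sequence is $r$-easy whenever all but at most one $k$ satisfy
$$r+S_{k,t}>\max_{\tau\le t}|e_\tau|\quad\text{for all }t\le T.\tag{10}$$

*Step 4: the limit $r\to\infty$.* The process $e_{\lfloor4r^2t\rfloor}/r$ converges to a Brownian motion with variance at most $2/\sqrt N$ per unit time. A union bound over dyadic intervals shows that its absolute value reaches $\epsilon\sqrt{1+t}$ by time $s'$ with probability $O(K)\exp(-\epsilon^2\sqrt N/8)$. This is $o(z)$, because $\epsilon^2\sqrt N\ge K^{3/2}$.

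Let $H$ be the open event that all but at most one $k$ satisfy $1+B_k(t)-B_0(t)>\epsilon\sqrt{1+t}$ for all $t\le s'$. With the constant barrier $\epsilon$ instead, this event would have probability at least $z$, by scaling. The two events differ by adding $h(t)=\epsilon(\sqrt{1+t}-1)$ to $B_0$, and $\int_0^{s'}h'(t)^2dt\le\epsilon^2K$. The Cameron–Martin formula and Hölder's inequality give
$$\mathbb P(H)\ge z^{1+\epsilon}\exp\Big(-\frac{1+\epsilon}{2\epsilon}\,\epsilon^2K\Big)=(1-o(1))z.$$
By (10) and Donsker's theorem, $\liminf_{r\to\infty}\pi_{A,T}(r)\ge(1-o(1))z$.

Finally, $\pi_T(r)\to w_{N-1}(s')$. The Gaussian measure of a translated convex set is log-concave in the translation (Prékopa 1973). Applying this on finer and finer time grids shows that the probability of surviving to time $s'$ is log-concave in the initial distance. Comparing the distances $1/2$, $1-\epsilon$ and $1$, and using scaling and (8), we get
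$$w_{N-1}(s)\ge w_{N-1}(s')\,w_{N-1}(4s)^{2\epsilon}=(1-o(1))\,w_{N-1}(s').$$
Together with (9), this gives $\pi_{A,T}(r)\ge\frac15c_1K\,\pi_T(r)$ for large $K$ and then large $r$. Since $K^8<N\le K^{8d}$, we may take $c=1/(9d)$. Fixing the best outcome of its random choices makes $A$ deterministic. □
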